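# Where to Put the Anchor: Local Optimization and Line Sampling Between Well-Separated Modes

Claude

*Autonomous unpublished manuscript*

Conjugate-gradient Monte Carlo updates a chain along the line that joins it to an anchor point found by local optimization. We ask whether a mode is a good anchor. The main setting is a Gaussian mixture in fixed dimension $d\ge2$, with $N$ components of width $\varepsilon\to0$, sampled exactly along each line. If no three means are collinear, then a perfect local optimizer gains nothing to first order. The stationary rate of switching between modes is asymptotic to a constant times $\{\varepsilon\sqrt{\log(1/\varepsilon)}\}^{d-1}$, and the constant is the same as with no optimization at all. Anchors drawn from a list of the modes keep the between-mode spectral gap away from zero if and only if a graph defined by collinear triples is connected. For means in general position, we find an asymptotically optimal anchor distribution. It is supported on one point between each pair of modes, and its between-mode gap has a positive limit of at most $1/(N-1)$. Finally, for an arbitrary density, no anchor distribution gives exact line sampling a spectral gap above $2/(d+1)$, and the multivariate Cauchy distribution attains this value.

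KEY WORDS: Adaptive direction sampling; Center of similitude; Conjugate-gradient Monte Carlo; Markov chain Monte Carlo; Multimodality; Snooker algorithm; Spectral gap.

## 1. INTRODUCTION

The modes of a distribution are often much easier to find than to sample from in the right proportions. It is therefore tempting to let an optimizer steer a Markov chain. One way to do so starts from the adaptive direction sampling (ADS) of Gilks, Roberts, and George (1994). Several chains, or streams, run together, and one of them is moved along the line that joins it to an *anchor* $\mathbf a$ supplied by another. If $\mathbf e$ is the direction of that line, then the new point $\mathbf a+r\mathbf e$ is drawn with density proportional to

$$|r|^{d-1}\pi(\mathbf a+r\mathbf e),\qquad r\in\mathbb R. \tag{1}$$

Liu, Liang, and Wong (2000) observed that any anchor independent of the moving stream is valid. Their conjugate-gradient Monte Carlo (CGMC) first carries the anchor toward a mode and then samples (1) by multiple-try Metropolis (MTM). They also suggested locating modes in advance for use as anchors.

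The appeal of this construction is that the line is aimed at a region of high density. But the Jacobian in (1) vanishes at the very point that the optimizer has found. Is a mode, then, a good place for the anchor? If it is not, where should the anchor go?

We have not found these questions in the literature. The MTM step has a developed theory (see, e.g., Gagnon, Maire, and Zanella 2023). Work on anchored samplers has treated validity and irreducibility (Roberts and Gilks 1994), and the scaling of the related stretch move of Goodman and Weare (2010) on a single Gaussian (Chen 2025). The closest observation known to us is numerical. Albert, Scheidegger, and Kavetski (2026) found that the stretch move mixes slowly between two planar modes, and they pointed to its limited step length. Our bounds show that, for two well-separated modes, no method of sampling along the line removes the difficulty.

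We study mixtures whose components have width $\varepsilon\to0$ in fixed dimension. With exact line sampling and no three means collinear, CGMC with a perfect local optimizer and ADS with no optimizer switch modes at the same asymptotic rate, including the constant. This rate exceeds that of a blindly chosen direction by only a power of $\log(1/\varepsilon)$. The reason is reversibility. A stream enters the anchor's mode exactly as often as it leaves, and to leave it must lie on a line from the anchor that happens to point at another mode. Centering the anchor does not make this more likely, to first order.

An anchor at a mode does help when two *other* modes are in line with it. This exception occurs in the first mixture example of Liu et al. (2000). It also indicates the remedy, which is to put anchors on the lines between modes. We determine the best such points and prove that, for means in general position, no other anchor distribution does asymptotically better.

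Section 2 sets up the samplers. Section 3 treats anchors at modes, and Section 4 finds the optimal anchors. Section 5 extends the analysis to non-Gaussian modes and gives a sharp bound valid for every target. Section 6 works through examples, and Section 7 discusses the scope of the results.

## 2. GENERAL FORMULATION OF ANCHORED LINE SAMPLING

### 2.1 The Sampler

Let $\pi$ be a density on $\mathbb R^d$, $d\ge2$. An anchor $\mathbf a$ is a point of $\mathbb R^d$ or a point at infinity, that is, a direction. Write $\ell_{\mathbf a}(\mathbf x)$ for the line through $\mathbf a$ and $\mathbf x$. A *line move* is a $\pi$-reversible transition that keeps $\mathbf x$ on $\ell_{\mathbf a}(\mathbf x)$. MTM applied to (1), with any weights and any number of tries, is a line move. The *exact* move redraws $\mathbf X\sim\pi$ from its conditional law given $\ell_{\mathbf a}(\mathbf X)$, which is (1) when $\mathbf a$ is finite.

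The state $\mathcal S$ consists of a fixed number $m\ge1$ of streams, with invariant law $\pi\times\cdots\times\pi$.

*Anchored Line Sampler*

1. Pick a stream uniformly at random.
2. Produce an anchor $\mathbf A$ from the other streams and fresh randomness.
3. Update the chosen stream by a line move with anchor $\mathbf A$.

In ADS the anchor is another stream, the *donor*, chosen uniformly. In CGMC it is the output of an optimizer started at the donor. In the hit-and-run algorithm (Chen and Schmeiser 1993) it is a uniform direction. When $m=1$, it is drawn from a fixed *anchor law*.

All probabilities below refer to stationarity, so $\mathbf A$ is independent of the moving stream. The spectral gap is

$$\operatorname{Gap}=\inf_f\frac{\tfrac12E\{f(\mathcal S')-f(\mathcal S)\}^2}{\operatorname{var}f(\mathcal S)}, \tag{2}$$

where $\mathcal S'$ is the state after one step.

### 2.2 Separated Modes

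Until Section 5, the target is

$$\pi=\sum_{i=1}^Nw_i\pi_i,\qquad \pi_i=\mathcal N(\mu_i,\varepsilon^2\Sigma_i),\qquad N\ge2.$$

The weights are positive, the means are distinct, the $\Sigma_i$ are positive definite, and only $\varepsilon$ varies. Positive constants $c$ and $C$ do not depend on $\varepsilon$ or on the anchor. We write $\phi_i$ for the $\mathcal N(0,\Sigma_i)$ density, $\phi$ for the standard normal density on $\mathbb R^d$, and $\omega_d$ for the volume of the unit ball. Put

$$\langle x,y\rangle_i=x^T\Sigma_i^{-1}y,\quad |x|_i^2=\langle x,x\rangle_i,\quad L=\log(1/\varepsilon),\quad h=\varepsilon\sqrt{2(d-1)L}.$$

A stream at $\mathbf x$ carries the label $i$ with probability $w_i\pi_i(\mathbf x)/\pi(\mathbf x)$. The label is redrawn at each update of that stream, and the sampler does not use it. Let $I$ and $I'$ be the labels before and after a move with anchor $\mathbf a$, and define the symmetric *flows*

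$$Q_{ij}(\mathbf a)=P(I=i,\ I'=j).$$

Let $q_i$ be $w_i$ times the density of $\ell_{\mathbf a}(\mathbf X)$ under $\pi_i$, in any common parameterization of the lines, and let $q=\sum_iq_i$. For the exact move, $I$ and $I'$ are independent given the line. Hence

$$Q_{ij}(\mathbf a)=\int\frac{q_iq_j}{q}. \tag{3}$$

Because $\int q=1$ and $q\ge\sqrt{q_iq_j}$, the Cauchy–Schwarz inequality and (3) give

$$\Big(\int\sqrt{q_iq_j}\Big)^2\le Q_{ij}(\mathbf a)\le\int\sqrt{q_iq_j}. \tag{4}$$

The *between-mode gap* $\gamma$ is defined by (2) with $f$ a function of the $m$ labels. It is the spectral gap of the chain that the labels follow when every stream is redrawn from its own component between line moves. That is the ideal form of the local Metropolis steps used in CGMC. For $m=1$,

$$\gamma=\min_f\frac{\sum_{i<j}EQ_{ij}(\mathbf A)(f_i-f_j)^2}{\operatorname{var}_wf},\qquad \operatorname{var}_wf=\sum_{i<j}w_iw_j(f_i-f_j)^2. \tag{5}$$

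We always have $\operatorname{Gap}\le\{1+o(1)\}\gamma$. To see this, replace a function of the labels by its conditional expectation given the positions. The numerator of (2) does not increase, by Jensen's inequality. The variance changes by a factor $1+o(1)$, because the positions predict the labels with error probability tending to 0.

Hit-and-run provides an elementary benchmark. Suppose that its direction makes an angle $\theta$ with the line through $\mu_i$ and $\mu_j$. Then $q_i$ and $q_j$ are projected Gaussians, and $\int\sqrt{q_iq_j}$ lies between $ce^{-C\theta^2/\varepsilon^2}$ and $e^{-c\theta^2/\varepsilon^2}$. Averaging (4) over directions shows that the flows of exact hit-and-run between distinct modes have order $\varepsilon^{d-1}$.

## 3. USING A MODE AS THE ANCHOR

### 3.1 The Switching Rate With and Without Optimization

For $i\ne j$ and $\Delta=\mu_i-\mu_j$, define

$$c_{ij}=w_j\,\frac{2\omega_{d-1}}{d\,\omega_d}\Big(\frac{\det\Sigma_i}{\det\Sigma_j}\Big)^{1/2}\frac{|\Delta|_i}{|\Delta|_j^{\,d}},\qquad \mathbf u_{ij}=\frac{\Sigma_j^{-1/2}\Delta}{|\Delta|_j}.$$

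**Theorem 1.** Suppose that no three means are collinear and that the line move is exact. Fix $j$, and let the anchor be $\mathbf A=\mu_j+\varepsilon\xi_\varepsilon$, where $\xi_\varepsilon\to\xi$ in law and $E\min(|\mathbf A-\mu_j|,1)^d=O(\varepsilon^d)$. Then $EQ_{il}(\mathbf A)=O(\varepsilon^d)$ when $i,j,l$ are distinct, and for $i\ne j$,

$$\frac{EQ_{ij}(\mathbf A)}{h^{d-1}}\to c_{ij}\,g(\mathbf u_{ij}),\qquad g(\mathbf u)=\frac{d\,\omega_d}{2}\,E\int_{\mathbb R}|s|^{d-1}\phi(\Sigma_j^{-1/2}\xi+s\mathbf u)\,ds. \tag{6}$$

The function $g$ has average 1 over the unit sphere. If $\Sigma_j^{-1/2}\xi$ is spherically symmetric, then $g\equiv1$.

*Proof.* We use two lemmas proved below. Let $\delta$ be as in Lemma 1. The event $|\mathbf A-\mu_j|>\delta$ has probability $O(\varepsilon^d)=o(h^{d-1})$. Off this event, (7) gives the assertion about $Q_{il}$ and bounds $Q_{ij}(\mathbf A)/h^{d-1}$ by $C(1+|\xi_\varepsilon|)^{d-1}$. The moment assumption makes these truncated variables uniformly integrable.

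Lemma 2 gives their limit along every convergent deterministic sequence $\xi_\varepsilon$. The extended continuous mapping theorem and uniform integrability therefore allow us to take expectations in (8). Standardizing by $\Sigma_j^{-1/2}$ and rescaling $s$ yields (6).

In polar coordinates, $\int_{|\mathbf u|=1}\int_{\mathbb R}|s|^{d-1}\phi(z+s\mathbf u)\,ds\,d\mathbf u=2$ for every $z$. Thus $g$ has average 1. Under spherical symmetry it is constant. ∎

**Lemma 1.** For any configuration of means, there is a $\delta\in(0,1)$ with the following property. If $\rho=|\mathbf a-\mu_j|\le\delta$ and $1\le K\le\delta/\varepsilon$, then every line move satisfies

$$Q_{il}(\mathbf a)\le Ce^{-cK^2}\quad\text{if }\mu_i,\mu_l,\mu_j\text{ are not collinear},$$

$$Q_{ij}(\mathbf a)\le Ce^{-cK^2}+C\{K(\varepsilon+\rho)\}^{d-1}\quad\text{if }i\ne j.$$

Taking $K$ to be a large multiple of $\sqrt L$ gives, for small $\varepsilon$ and in these two cases respectively,

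$$Q_{il}(\mathbf a)\le C\varepsilon^d,\qquad Q_{ij}(\mathbf a)\le Ch^{d-1}(1+\rho/\varepsilon)^{d-1}. \tag{7}$$

*Proof.* For $i\ne j$, let $\mathcal C_i$ be the set of lines through $\mathbf a$ that meet the ball of radius $K\varepsilon$ about $\mu_i$. The line $\ell$ is the same before and after the move. Therefore $P(I=i,\ell\notin\mathcal C_i)$ and $P(I'=i,\ell\notin\mathcal C_i)$ are both at most $Ce^{-cK^2}$.

Directions in $\mathcal C_i$ are within $O(\delta)$ of the direction of $\mu_i-\mu_j$. For small $\delta$, the cones $\mathcal C_i$ and $\mathcal C_l$ are thus disjoint when the three means are not collinear. This proves the first bound.

For the second, it remains to bound $P(I'=j,\ell\in\mathcal C_i)$. The cone has angular measure at most $C(K\varepsilon)^{d-1}$. With $\xi=(\mathbf a-\mu_j)/\varepsilon$, the angular density of $\ell$ under $\pi_j$ is

$$\int|s|^{d-1}\phi_j(\xi+s\mathbf e)\,ds\le C\int|s|^{d-1}e^{-c(s+\xi^T\mathbf e)^2}ds\le C(1+|\xi|)^{d-1}.$$

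Multiplying the two estimates completes the proof. ∎

**Lemma 2.** Suppose that no three means are collinear and that the move is exact. Let $\mathbf a=\mu_j+\varepsilon\xi_\varepsilon$ with deterministic $\xi_\varepsilon\to\xi$, and let $\Delta=\mu_i-\mu_j\neq0$. Then

$$\frac{Q_{ij}(\mathbf a)}{h^{d-1}}\to w_j\,\omega_{d-1}(\det\Sigma_i)^{1/2}|\Delta|_i\int|s|^{d-1}\phi_j(\xi+s\Delta)\,ds. \tag{8}$$

*Proof.* Write $\Delta=t\mathbf e$ with $|\mathbf e|=1$. Let $\psi_i$ and $\Sigma_i^\perp$ be the density and covariance of the orthogonal projection of $\mathcal N(0,\Sigma_i)$ on $\mathbf e^\perp$. Parameterize the lines as $\{\mathbf a+r(\mathbf e+\varepsilon v):r\in\mathbb R\}$ with $v\in\mathbf e^\perp$. The volume element is $|r|^{d-1}\varepsilon^{d-1}dr\,dv$. Substituting $r=\varepsilon s$ for component $j$ and $r=t+\varepsilon s$ for component $i$, we obtain, with $u=\mathbf e+\varepsilon v$,

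$$q_j(v)=w_j\varepsilon^{d-1}\!\int|s|^{d-1}\phi_j(\xi_\varepsilon+su)\,ds,\qquad q_i(v)=w_i\!\int|t+\varepsilon s|^{d-1}\phi_i(\xi_\varepsilon+tv+su)\,ds.$$

Let $W=\{|v|\le K\sqrt L\}$ for a large constant $K$. Uniformly on $W$,

$$q_j(v)\sim w_j\varepsilon^{d-1}\kappa,\qquad \kappa=\int|s|^{d-1}\phi_j(\xi+s\mathbf e)\,ds, \tag{9}$$

$$q_i(v)\sim w_i|t|^{d-1}\psi_i(\xi_\varepsilon^\perp+tv). \tag{10}$$

Relation (9) follows from dominated convergence. For (10), put $z=\xi_\varepsilon+tv$. As a function of $s$, $\phi_i(z+su)$ is a normal density with mean $O(\sqrt L)$ and bounded variance, multiplied by

$$\text{const}\times|u|_i^{-1}\exp\big\{-\tfrac12\big(|z|_i^2-\langle z,u\rangle_i^2/|u|_i^2\big)\big\}.$$

At $u=\mathbf e$ this multiplier is $\psi_i(z^\perp)$, and replacing $\mathbf e$ by $\mathbf e+\varepsilon v$ changes its logarithm by $O(\varepsilon L^{3/2})$. The factor $|t+\varepsilon s|^{d-1}$ averages to $|t|^{d-1}\{1+o(1)\}$. This proves (10), using only that $t\ne0$ and that $\xi_\varepsilon$ is bounded.

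We now evaluate (3). The point $\mu_i+\varepsilon Y$ lies on the line with

$$v=\frac{(Y-\xi_\varepsilon)^\perp}{t+\varepsilon(Y-\xi_\varepsilon)^T\mathbf e},$$

so $\int_{W^c}q_i=O(\varepsilon^d)$ if $K$ is large. For $l\notin\{i,j\}$, the lines in $W$ stay a fixed distance from $\mu_l$, so $\int_Wq_l=O(\varepsilon^d)$. Deleting $q_l$ from the denominator of (3) changes the integrand by at most $q_l$. Hence

$$Q_{ij}(\mathbf a)=\int_Wq_j\,\frac{q_i}{q_i+q_j}\,dv+O(\varepsilon^d).$$

Put $v=\sqrt L\,y$. By (9) and (10),

$$\log(q_i/q_j)=L\big\{d-1-\tfrac12t^2y^T(\Sigma_i^\perp)^{-1}y\big\}+O(\sqrt L).$$

Thus $q_i/(q_i+q_j)$ tends almost everywhere to the indicator of the ellipsoid on which the expression in braces is positive. For large $K$, this ellipsoid lies in $\{|y|\le K\}$. Bounded convergence gives

$$Q_{ij}(\mathbf a)\sim w_j\,\kappa\,\omega_{d-1}\,h^{d-1}|t|^{1-d}(\det\Sigma_i^\perp)^{1/2}.$$

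Finally, $\det\Sigma_i^\perp=|\mathbf e|_i^2\det\Sigma_i$ by the Schur complement formula, and $\kappa=|t|^d\int|s|^{d-1}\phi_j(\xi+s\Delta)\,ds$. These identities give (8). ∎

Call an optimizer *perfect* if, whenever it starts within $\delta$ of a mean, it returns a maximizer of $\pi$ over the ball of radius $\delta$ about that mean. Here $\delta$ is small enough for the balls to be disjoint.

**Corollary 1.** Suppose that no three means are collinear, that line moves are exact, and that $m\ge2$. For ADS, and also for CGMC with a perfect optimizer, the updated stream satisfies

$$P(I=i,\ I'=j)\sim(w_jc_{ij}+w_ic_{ji})\,h^{d-1},\qquad i\ne j.$$

Both samplers have $\gamma\sim\gamma_0h^{d-1}$, with the same constant $\gamma_0>0$.

*Proof.* Condition on the donor having label $j$. For ADS, $\xi_\varepsilon\sim\mathcal N(0,\Sigma_j)$. For CGMC, the donor lies in the $j$th ball except with exponentially small probability. The other components are exponentially small on that ball, so $\pi(\mathbf A)\ge\pi(\mu_j)$ forces $\mathbf A=\mu_j+o(\varepsilon)$, and $\xi=0$. In both cases Theorem 1 applies with $g\equiv1$. Averaging over the donor's label proves the first assertion.

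It also follows that the off-diagonal transition probabilities of the two label chains, divided by $h^{d-1}$, have the same limits. The limiting rate at which a stream changes from $i$ to $j$ is positive whenever another stream has label $i$ or $j$. Every configuration therefore leads to one in which all labels agree, and any two such configurations communicate. The limiting generator is reversible and hence irreducible. Its gap is $\gamma_0$. ∎

Theorem 1 also covers an optimizer that is stopped early, provided that its output meets the assumptions on $\xi_\varepsilon$. Such an optimizer may favor some directions $\mathbf u$. Because $g$ averages to 1, it does so at the expense of others.

### 3.2 Collinear Modes

Now allow any configuration of means. Call an anchor rule *mode-seeking* if the distance $\rho$ from $\mathbf A$ to the nearest mean satisfies $E\min(\rho,1)^d=O(\varepsilon^d)$.

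Every ascent method started at the donor, whether local or global, is mode-seeking. Indeed, if the donor is $\mathbf Y=\mu_j+\varepsilon\Sigma_j^{1/2}Z$ and $\pi(\mathbf A)\ge\pi(\mathbf Y)$, then

$$Ce^{-c\rho^2/\varepsilon^2}\ge\varepsilon^d\pi(\mathbf A)\ge ce^{-|Z|^2/2},$$

so $\rho\le C\varepsilon(1+|Z|)$.

Let $\Gamma$ be the graph on $\{1,\dots,N\}$ in which $i$ and $l$ are joined when the line through $\mu_i$ and $\mu_l$ contains a third mean.

**Theorem 2.**

(a) For every mode-seeking rule and every line move, $P(I=i,I'=l)=O(h^{d-1})$ whenever $i\ne l$ are not joined in $\Gamma$. If $\Gamma$ is disconnected, then $\gamma$ and $\operatorname{Gap}$ are $O(h^{d-1})$.

(b) Let $m=1$, let moves be exact, and let the anchor be uniform on a list of points $\mathbf a_j=\mu_j+O(\varepsilon)$, $j=1,\dots,N$. Then $\liminf_{\varepsilon\to0}\gamma>0$ if and only if $\Gamma$ is connected.

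*Proof.* The event $\rho>\delta$ has probability $O(\varepsilon^d)$. Off this event, let $\mu_j$ be the mean nearest to $\mathbf A$. If $i$ and $l$ are not joined, then either $j\in\{i,l\}$ or the three means are not collinear. One of the bounds in (7) applies, and taking expectations proves the first assertion. For the second, use in (2) the indicator that the first stream's label lies in a given component of $\Gamma$.

Part (a) gives the "only if" assertion of (b). Conversely, suppose that three distinct means satisfy $\mu_i=\mu_j+t_i\mathbf e$ and $\mu_l=\mu_j+t_l\mathbf e$. With anchor $\mathbf a_j$, relation (10) bounds both $q_i(v)$ and $q_l(v)$ away from 0 on $\{|v|\le1\}$. By (4), $Q_{il}(\mathbf a_j)\ge c$. Every edge of $\Gamma$ thus carries a flow bounded away from 0, and the conclusion follows from (5). ∎

## 4. OPTIMAL ANCHORS

### 4.1 Modes in General Position

Suppose that the modes are known and that we may choose any anchor law. We take $m=1$ and exact moves. The means are in *general position* if every set of at most four of them is affinely independent.

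For nonnegative integrable functions $p$ and $p'$, put $H(p,p')=\int pp'/(p+p')$. Fix a pair $i<j$. Let $\psi_i$ and $\psi_j$ be the densities of the projections of $\mathcal N(0,\Sigma_i)$ and $\mathcal N(0,\Sigma_j)$ on $(\mu_i-\mu_j)^\perp$. Let $\psi_j^{\tau}(z)=\tau^{1-d}\psi_j(z/\tau)$, and define

$$b_{ij}=\max_{\tau>0}H(w_i\psi_i,\ w_j\psi_j^{\tau}). \tag{11}$$

The maximum exists, because the expression is positive and continuous in $\tau$ and vanishes as $\tau\to0$ or $\infty$. For a maximizer $\tau$, let $\mathbf a_{ij}$ be the point of the open segment between the two means with

$$|\mathbf a_{ij}-\mu_i|=\tau\,|\mathbf a_{ij}-\mu_j|.$$

Finally, with $\nu$ ranging over probability vectors on the pairs, put

$$\gamma^*=\max_\nu\min_f\frac{\sum_{i<j}\nu_{ij}b_{ij}(f_i-f_j)^2}{\operatorname{var}_wf}. \tag{12}$$

This is a finite concave maximization of the kind studied by Boyd, Diaconis, and Xiao (2004).

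**Theorem 3.** Let the means be in general position, with $m=1$ and exact moves.

(a) The supremum of $\gamma$ over all anchor laws tends to $\gamma^*$. These laws may depend on $\varepsilon$ and may charge points at infinity. The limit is attained by putting mass $\nu_{ij}$ at $\mathbf a_{ij}$, where $\nu$ is a maximizer in (12).

(b) We have $0<\gamma^*\le1/(N-1)$. Equality holds if and only if, for every pair, $\psi_i$ and $\psi_j$ have proportional covariances.

*Proof.* By Lemma 3(b) below, there is a sequence $\eta_\varepsilon\to0$ such that each anchor $\mathbf a$ has a pair $\{i,j\}$ for which $Q_{ij}(\mathbf a)\le b_{ij}+\eta_\varepsilon$ and all other off-diagonal flows are at most $\eta_\varepsilon$. Otherwise we could select a sequence of anchors contradicting the lemma. Assign to each anchor the first such pair, and let $\nu$ be the law of the assigned pair. Then (5) gives $\gamma\le\gamma^*+O(\eta_\varepsilon)$ for every anchor law. Lemma 3(a) gives the matching lower bound. This proves (a).

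For (b), write $pp'/(p+p')=p-p^2/(p+p')$ and apply the Cauchy–Schwarz inequality. We get

$$0<b_{ij}\le\frac{w_iw_j}{w_i+w_j}, \tag{13}$$

with equality exactly when $\psi_i=\psi_j^\tau$ for some $\tau$. Taking $\nu$ uniform shows that $\gamma^*>0$. On $L^2(w)$, the quadratic form in the numerator of (12) vanishes on constants and has trace

$$\sum_{i<j}\nu_{ij}b_{ij}(w_i^{-1}+w_j^{-1})\le1.$$

The least of its other $N-1$ eigenvalues is therefore at most $1/(N-1)$.

Equality requires the form to be $\operatorname{var}_wf/(N-1)$, that is, $\nu_{ij}b_{ij}=w_iw_j/(N-1)$ for all pairs. Then (13) gives $\nu_{ij}\ge(w_i+w_j)/(N-1)$. Both sides sum to 1, so equality holds in (13) for every pair. Conversely, in that case this choice of $\nu$ attains $1/(N-1)$. ∎

**Lemma 3.** Under the assumptions of Theorem 3:

(a) $Q_{ij}(\mathbf a_{ij})\to b_{ij}$.

(b) Every sequence of anchors $\mathbf a_\varepsilon$, $\varepsilon\to0$, has a subsequence along which $\limsup Q_{ij}\le b_{ij}$ for one pair, while all other off-diagonal flows tend to 0.

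*Proof.* We begin with (b). Pass to a subsequence on which $\mathbf a_\varepsilon$ converges to a point $\mathbf a^*$ of projective space. If $\mathbf a^*$ is a mean, then Lemma 1 with $K=(\varepsilon+\rho)^{-1/2}$ shows that all off-diagonal flows tend to 0.

Otherwise, the random line under $\pi_i$ converges in probability to the line through $\mathbf a^*$ and $\mu_i$. Hence $Q_{ij}\to0$ unless $\mathbf a^*$ lies on the projective line through $\mu_i$ and $\mu_j$. By general position, two such lines can meet only at a mean. At most one pair $\{i,j\}$ therefore remains.

Let $\mathbf e$ be the unit direction of $\mu_i-\mu_j$. Write $\mathbf a_\varepsilon=\mu_i+(\mathbf e+\beta)/\alpha$ with $\beta\perp\mathbf e$, where $\alpha=0$ represents a point at infinity. Then $\beta\to0$ and $\alpha$ is bounded. Decompose a draw from $\pi_i$ as $\mu_i+\varepsilon(S\mathbf e+Y)$ with $Y\perp\mathbf e$. Its line crosses the hyperplane $\mu_i+\mathbf e^\perp$ at $\mu_i+\varepsilon Z_i$, where

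$$Z_i=\frac{Y-S\beta}{1-\alpha\varepsilon S}.$$

Given $S$, this is a Gaussian vector whose parameters converge to those of $Y$. Under $\pi_i$, the law of $Z_i$ therefore converges to $\psi_i$ in total variation. In the same way, the scaled crossing point $Z_j$ of the hyperplane $\mu_j+\mathbf e^\perp$ has limit law $\psi_j$ under $\pi_j$.

The two hyperplanes are parallel, so on every line through the anchor we have $Z_i=\tau_\varepsilon Z_j+z_\varepsilon$, for a fixed scalar $\tau_\varepsilon\ne0$ and a fixed vector $z_\varepsilon$. The functional $H$ is 1-Lipschitz in each argument for the $L^1$ norm, and $\psi_j$ is even. By (3),

$$Q_{ij}\le H(q_i,q_j)=H\big(w_i\psi_i,\ w_j\psi_j^{|\tau_\varepsilon|}(\cdot-z_\varepsilon)\big)+o(1). \tag{14}$$

To remove the shift, use the identity

$$H(p,p')=\int_0^\infty\!\!\int_0^\infty\operatorname{vol}\big(\{p>x\}\cap\{p'>y\}\big)\frac{2xy}{(x+y)^3}\,dx\,dy.$$

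The level sets in (14) are ellipsoids. The intersection of two centrally symmetric convex sets has the largest volume, among translates, when their centers coincide (Anderson 1955). The right side of (14) is thus at most $b_{ij}+o(1)$, which proves (b).

For the anchor $\mathbf a_{ij}$, we have $z_\varepsilon=0$, and $|\tau_\varepsilon|$ is the maximizer in (11). Moreover, $q_i$ and $q_j$ have all but $o(1)$ of their mass in a small fixed cone in which every other $q_l$ has mass $o(1)$. Hence $Q_{ij}=H(q_i,q_j)+o(1)\to b_{ij}$. ∎

### 4.2 Proportional Covariances

When $\Sigma_i=\sigma_i^2\Sigma$ for all $i$, the solution is explicit:

$$\mathbf a_{ij}=\frac{\sigma_j\mu_i+\sigma_i\mu_j}{\sigma_i+\sigma_j},\qquad \nu_{ij}=\frac{w_i+w_j}{N-1}. \tag{15}$$

The point $\mathbf a_{ij}$ is the internal center of similitude of the two components.

**Proposition 1.** With proportional covariances and exact moves, the anchor law (15) has $\gamma\ge1/(N-1)$ for every $\varepsilon$, every $d$, and every configuration of means.

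*Proof.* The map $\mathbf x\mapsto\mathbf a_{ij}-(\sigma_j/\sigma_i)(\mathbf x-\mathbf a_{ij})$ carries $\pi_i$ to $\pi_j$ and preserves every line through $\mathbf a_{ij}$. So $q_i/q_j=w_i/w_j$ on every line. Conditioning further on whether $I\in\{i,j\}$ gives

$$\tfrac12E(f_I-f_{I'})^2=E\operatorname{var}(f_I\mid\ell)\ge\frac{w_iw_j}{w_i+w_j}(f_i-f_j)^2.$$

Averaging with weights $\nu_{ij}$ gives at least $\operatorname{var}_wf/(N-1)$. ∎

The idea of jumping along the line between two modes is not new. It underlies smart darting (Andricioaei, Straub, and Voter 2001) and the mode jumps of differential evolution (ter Braak 2006). Tjelmeland and Hegstad (2001) and Pompe, Holmes, and Łatuszyński (2020) built jump proposals from optimized modes and their local shapes. Those proposals are not confined to a line through an independent anchor, so the bound $1/(N-1)$ does not apply to them. Theorem 3 identifies the best that exact anchored sampling can do.

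## 5. OTHER TARGETS

### 5.1 Non-Gaussian Modes

Let $\pi\propto\exp(-U/\varepsilon^2)$, where $U$ is $C^3$ and $e^{-U}$ is integrable. Suppose that $U$ attains its minimum 0 exactly at $\mu_1,\dots,\mu_N$, with positive definite Hessians $\Sigma_i^{-1}$, and that it is bounded away from 0 outside each neighborhood of this set. Split $\pi$ into components according to the nearest $\mu_i$, and compare it with the Gaussian mixture having $w_i\propto(\det\Sigma_i)^{1/2}$.

For large $K$, the $i$th components of both targets have mass $O(\varepsilon^d)$ outside the ball of radius $K\varepsilon\sqrt L$ about $\mu_i$. On that ball their ratio tends to 1 uniformly, by Laplace's method, since the Taylor remainder in the exponent is $O(\varepsilon L^{3/2})$. For $i\ne j$, the integrand of (3) is 1-Lipschitz in each $q_l$, and it changes by a factor $1+o(1)$ when each $q_l$ does.

The exact flows of the two targets therefore agree up to a factor $1+o(1)$ and an additive $O(\varepsilon^d)$, uniformly in the anchor. The rescaled donor still has a Gaussian limit and satisfies the moment condition. Consequently Theorem 1, Corollary 1, and Theorem 3 hold for these targets as well.

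### 5.2 A Sharp Bound for Every Density

For special targets, one anchor may serve many pairs of modes. The dimension still limits what any anchor can achieve.

**Theorem 4.** Let $\pi$ be any density on $\mathbb R^d$, $d\ge2$.

(a) Every anchored line sampler with exact moves has $\operatorname{Gap}\le2/\{m(d+1)\}$. With arbitrary line moves, twice this bound holds.

(b) If $\pi$ is multivariate Cauchy, $m=1$, moves are exact, and the anchor law is $\pi$, then $\operatorname{Gap}=2/(d+1)$.

(c) If $m=1$, moves are exact, the anchor law has full support, and $\operatorname{Gap}=2/(d+1)$, then $\pi$ is multivariate Cauchy.

The proof uses Tyler's normalization: if a random vector $Y\in\mathbb R^n$ lies in each proper linear subspace with probability 0, then some invertible $B$ satisfies $E\{BY(BY)^T/|BY|^2\}=\mathrm{Id}/n$ (Tyler 1987; Dümbgen and Tyler 2005). Combining this normalization with second moments is an idea from incidence geometry (Dvir, Saraf, and Wigderson 2014). In particular, Kroeker and Lund (2026) obtained the same constant $2/(d+1)$ in a sharp bound on the lines spanned by a finite set. The link between Cauchy laws and the sphere is classical (see Auderset, Mazza, and Ruh 2005).

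*Proof.* (a) Put $n=d+1$, apply the normalization to $Y=(\mathbf X,1)$, and let

$$\hat x=\frac{B(\mathbf x,1)}{|B(\mathbf x,1)|},\qquad F(\mathbf x)=\hat x\hat x^T.$$

Define $\hat a$ likewise, using $(\mathbf e,0)$ for a direction $\mathbf e$. The variances of the entries of $F(\mathbf X)$ sum to $1-1/n$.

A line through $\mathbf a$ corresponds to the plane spanned by $\hat a$ and a unit vector $u\perp\hat a$. In this basis, $M=E(F\mid\ell)$ has diagonal entries $\theta$ and $1-\theta$ and off-diagonal entry $\zeta$, say. The normalization gives $E\theta=1/n$. In the Frobenius norm,

$$E\|F-M\|^2=1-E\|M\|^2=\frac2n\Big(1-\frac1n\Big)-2\operatorname{var}\theta-2E\zeta^2. \tag{16}$$

For the exact move, (16) equals $\frac12E\|F(\mathbf X')-F(\mathbf X)\|^2$. For any line move the latter quantity is at most twice (16), because $M$ is unchanged by the move. Now use in (2) the entries of the sum of $F$ over the streams. Their variances add to $m(1-1/n)$, and (a) follows.

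(b) A density is multivariate Cauchy exactly when it is proportional to $|B(\mathbf x,1)|^{-n}$ for some invertible $B$. Equivalently, $\pm\hat x$ is uniform on the unit sphere. Our sampler then acts on even functions on the sphere as follows. Draw $\hat a$ uniformly, write $\hat x=u\cos\Theta+\hat a\sin\Theta$, and replace $\Theta$ by an independent copy $\Theta'$. These angles have density proportional to $\cos^{2\lambda}$ on the range where the cosine is positive, with $\lambda=(d-1)/2$.

This operator commutes with rotations. Its eigenvalue on spherical harmonics of degree $2k$ is

$$\Lambda_k=E\,G_{2k}\{\cos(\Theta-\Theta')\},$$

where $G_{2k}$ is the Gegenbauer polynomial of index $\lambda$, normalized by $G_{2k}(1)=1$. The classical cosine expansion (Szegő 1975, sec. 4.9) can be written as

$$G_{2k}(\cos x)=E\cos\{2(k-J)x\},$$

where $J$ is $\text{binomial}(2k,R)$ given $R\sim\text{beta}(\lambda,\lambda)$. Integration by parts gives

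$$z_r:=E\cos2r\Theta=\prod_{s=1}^r\frac{\lambda+1-s}{\lambda+s}.$$

Hence $\Lambda_k=Ez_{|k-J|}^2$, with $z_0=1$ and $|z_r|\le z_1$ for $r\ge1$. Writing $p_k=P(J=k)$, we obtain

$$0\le\Lambda_k\le p_k+(1-p_k)z_1^2,$$

with equality on the right for $k=1$. The probabilities $p_k=\binom{2k}kE\{R(1-R)\}^k$ decrease in $k$, because successive binomial coefficients have ratio less than 4. So $\Lambda_k\le\Lambda_1$ for all $k\ge1$. Substituting $p_1=\lambda/(2\lambda+1)$ and $z_1=\lambda/(\lambda+1)$ gives $\Lambda_1=1-2/(d+1)$.

(c) Equality forces $\theta=1/n$ almost surely in (16), for almost every anchor. Let $p$ be the density of $\pm\hat X$ on the sphere, and let $u_a(y)$ be the normalized projection of $y$ on $a^\perp$. Then

$$\int p(y)\{(y^Ta)^2-1/n\}\,f\{u_a(y)\}\,dy=0 \tag{17}$$

for every even continuous $f$ and a dense set of unit vectors $a$. By dominated convergence, (17) holds for every unit vector $a$.

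The even integrable functions $p$ satisfying all of these equations form a closed, rotation-invariant subspace of $L^1$. Suppose that one of them has a nonzero harmonic component of degree $2k>0$. That component is a weighted average of rotations of $p$, and the harmonics of a given degree form an irreducible representation. The subspace would then contain every harmonic of degree $2k$.

But take $p(y)=f(y)=\operatorname{Re}(y_1+\mathrm iy_2)^{2k}$, and let $a$ be the last coordinate vector. The integral in (17) is then a positive multiple of $\operatorname{cov}\{y_n^2,(1-y_n^2)^k\}$ under the uniform law, which is negative. This contradiction shows that the density of $\pm\hat X$ is constant, so $\pi$ is Cauchy. ∎

## 6. EXAMPLES

### 6.1 Three Modes in the Plane

The first mixture of Liu et al. (2000, sec. 6.2) has means $(-6,-6)$, $(0,0)$, and $(4,4)$. These are collinear, so $\Gamma$ is a triangle. An anchor at any one mode maintains a flow between the other two however narrow the components become. Moving one mean off the line by any fixed amount deletes every edge of $\Gamma$, and all flows between modes become $O(h)$. At the modest separation actually used, we do not attribute the whole of the reported improvement to this coincidence.

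### 6.2 Two Modes in Five Dimensions

Their second mixture has weights $1/3$ and $2/3$, identity covariances, and means at squared distance 125 in $\mathbb R^5$. Put the anchor at $\mu_j$, and let $y$ be the squared distance from the other mean $\mu_i$ to the line. Under $\pi_j$, the ratio $y/125$ has the $\text{beta}(2,1/2)$ law. Integrating (1) shows that the likelihood ratio of the line under $\pi_i$ to that under $\pi_j$ is

$$T(y)=\tfrac13e^{-y/2}\{(125-y)^2+6(125-y)+3\}.$$

By (3), $Q_{12}=E\{w_iw_jT/(w_j+w_iT)\}$. A coarse quadrature gives about .0028 for an anchor at the lighter mode and .0041 for one at the heavier mode. With a stationary donor, an exact line move thus changes the label with probability about .007. An anchor at the midpoint changes it with probability exactly $4/9$, about 60 times as often.

### 6.3 Two Modes in High Dimension

The contrast does not require a limit in $\varepsilon$. Take two components with identity covariances and means at least $4\sqrt d$ apart, and put the anchor at $\mu_1$. Let $\mathcal C$ consist of the lines that pass within $2\sqrt d$ of $\mu_2$.

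Under $\pi_1$, the squared sine of the angle between the line and $\mu_2-\mu_1$ is $\text{beta}\{(d-1)/2,1/2\}$. This law is stochastically larger than $\text{beta}\{(d-1)/2,1\}$, so $\mathcal C$ has probability at most $2^{1-d}$. Under $\pi_2$, the complement of $\mathcal C$ has probability at most

$$P(\chi_d^2>4d)\le(4e^{-3})^{d/2}\le2^{-d}.$$

As in Lemma 1, every line move therefore changes the label with probability at most $2^{2-d}$. With the anchor at the midpoint, the labels before and after one exact move are independent, in every dimension.

## 7. DISCUSSION

An anchor connects two modes when the lines through it cannot tell them apart. Among well-separated modes, an anchor inside one of them fails this test for its own mode, which fills every direction while each other mode fills a narrow cone. Optimizing the anchor does not repair this. The optimizer's output is nevertheless useful, because the locations, Hessians, and weights of the modes determine the anchors of Section 4. Those anchors lie where the target density is exponentially small.

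Our asymptotic equalities concern exact line sampling in fixed dimension. For MTM with finitely many tries, we have proved only upper bounds. The limit in Lemma 2 is governed by $\log(1/\varepsilon)$, so Corollary 1 does not rule out a gain from optimization at moderate separation. All of the results describe stationary behavior, and they say nothing against the use of optimization during burn-in. Two problems remain open: comparing ADS with CGMC when dimension and separation grow together, and finding the best anchors for four or more modes in the plane, where the lines between modes cross.
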